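\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\n{\mathbf{n}}
\def\u{\mathbf{u}}
\def\v{\mathbf{v}}
\def\w{\mathbf{w}}
\def\z{\mathbf{z}}
\def\0{\mathbf{0}}
\def\CM{\mathcal{C}}
\def\IM{\mathcal{I}}
\def\OM{\mathcal{O}}
\def\EB{\mathbb{E}}
\def\RB{\mathbb{R}}

\title{A Direct Convergence Proof for\\ Stochastic Normalized Gradient Descent with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic normalized gradient descent with momentum~(SNGM) is a method for large-batch training. Zhao, Shi, Xie and Li bounded its average gradient norm on smooth non-convex problems for every learning rate and batch size. Their proof follows an auxiliary sequence and then transfers gradients from that sequence to the iterates. In this paper, we prove the same bound, with the same constants, without either step. We apply the smoothness inequality at each iterate to its two neighbors, add the results, and sum until the momentum has died out. Only a one-sided quadratic bound on the objective is used, so the gradient need not be Lipschitz continuous. The argument also yields the theorems for relaxed smooth objectives and for block-wise updates, with a four times wider range of learning rates and a four times smaller smoothness term.
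\end{abstract}

\noindent\textbf{Keywords:} non-convex problems, normalized gradient, momentum, one-sided smoothness

\section{Introduction}
Training a model on $n$ samples with losses $f_1,\ldots,f_n$ amounts to solving
\begin{equation}\label{eq:obj}
  \min_{\w\in\RB^d}F(\w)=\frac1n\sum_{i=1}^n f_i(\w).
\end{equation}
The usual solver is stochastic gradient descent~(SGD) with Polyak's momentum~\cite{polyak}. Large batches suit parallel hardware, but they leave few updates for a given number of gradient computations. One therefore wants guarantees that remain valid for large learning rates.

Zhao, Shi, Xie and Li~\cite{sngm} proposed SNGM for this purpose. It normalizes each mini-batch gradient before adding it to the momentum, unlike the method in~\cite{cm}, which normalizes the momentum itself. The main theorem of~\cite{sngm}, Theorem~1 there, places no restriction on the learning rate. It implies that $\CM$ gradient computations give the rate $\OM(\CM^{-1/4})$ with a batch size as large as $\sqrt{\CM}$.

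Two techniques are common in the non-convex analysis of stochastic momentum methods. The first introduces an auxiliary sequence that moves without momentum. It appears in~\cite{gfj} for convex problems and in~\cite{yll,yjy} for non-convex ones, and it remains in use in recent work~\cite{wy,tao}. The proof in~\cite{sngm}, which is the only earlier proof of the SNGM bound that we know, is of this kind. The second technique unrolls the momentum and compares the current gradient with past ones~\cite{lo,def}. On non-convex problems, both have to estimate the difference between gradients at two points.

In this paper, we first locate this estimate in the existing proof and then show how to avoid it. Our results are the following:
\begin{itemize}
  \item We prove the main theorem of~\cite{sngm} with its exact constants. The proof (Appendix~\ref{app:smooth}) uses no lemma, no auxiliary sequence and no comparison of gradients at different points.
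  \item The proof needs only the one-sided definition of smoothness under which the theorem is stated. The earlier proof also uses Lipschitz continuity of the gradient.
  \item One further lemma gives both of the other theorems of~\cite{sngm}, with better constants and without Gronwall's inequality.
\end{itemize}

\section{Preliminaries}
The setting is that of~\cite{sngm}. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The functions $f_i$ are differentiable, $\w^*$ is a minimizer of~(\ref{eq:obj}), and $\w_0$ is the initial point. For a momentum coefficient $\beta\in[0,1)$, we put
\[
  \Delta=F(\w_0)-F(\w^*),\qquad \kappa=\frac{1+\beta}{(1-\beta)^2}.
\]

\begin{assumption}[$\sigma$-bounded variance]\label{ass:var}
For a uniformly random index $i$, the bound $\EB\|\nabla f_i(\w)-\nabla F(\w)\|^2\le\sigma^2$ holds at every $\w$.
\end{assumption}

\begin{definition}[Smoothness]\label{def:smooth}
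We call $F$ $L$-smooth if, for all $\v$ and $\w$,
\[
  F(\v)\le F(\w)+\nabla F(\w)^\top(\v-\w)+\frac L2\|\v-\w\|^2.
\]
\end{definition}

\begin{definition}[Relaxed smoothness~\cite{zhang}]\label{def:relaxed}
For $L,\lambda\ge0$, we call $F$ $(L,\lambda)$-smooth if it is twice differentiable and $\|\nabla^2F(\w)\|\le L+\lambda\|\nabla F(\w)\|$ for all $\w$.
\end{definition}

Assumption~\ref{ass:var} is in force throughout. SNGM has a learning rate $\eta>0$ and starts from $\u_0=\0$. For $t=0,\ldots,T-1$, it draws a fresh uniform mini-batch $\IM_t$ of size $B$, computes $\g_t=\sum_{i\in\IM_t}\nabla f_i(\w_t)/B$ and $\n_t=\g_t/\|\g_t\|$, and sets
\begin{equation}\label{eq:update}
  \u_{t+1}=\beta\u_t+\n_t,\qquad \w_{t+1}=\w_t-\eta\u_{t+1}.
\end{equation}
A zero vector is normalized to $\0$, and we let $\w_{-1}=\w_0$. The error $\e_t=\g_t-\nabla F(\w_t)$ is that of a sample mean. Thus $\EB\|\e_t\|^2\le\sigma^2/B$, and Jensen's inequality gives $\EB\|\e_t\|\le\sigma/\sqrt B$.

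\section{Role of the Auxiliary Sequence in the Existing Proof}\label{sec:old}
The proof in~\cite{sngm} defines $\z_t=(\w_t-\beta\w_{t-1})/(1-\beta)$, derives the recursion $\z_{t+1}=\z_t-\eta\n_t/(1-\beta)$, and applies smoothness at $\z_t$. This produces $\nabla F(\z_t)$, whereas $\g_t$ estimates $\nabla F(\w_t)$. The proof therefore goes on to bound $\|\z_t-\w_t\|$ and to use
\begin{equation}\label{eq:lip}
  \|\nabla F(\z_t)-\nabla F(\w_t)\|\le L\|\z_t-\w_t\|.
\end{equation}

Lipschitz continuity of the gradient is a customary meaning of smoothness, but it does not follow from Definition~\ref{def:smooth}. For example, $F(x)=\frac L2x^2-|x|^{3/2}$ has a minimizer and satisfies the definition, because $-|x|^{3/2}$ is concave and differentiable. Its derivative is not Lipschitz continuous near $0$. The same distinction is drawn in~\cite{liu}, where the one-sided property is called upper smoothness.

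All of these extra steps arise because $F$ is expanded at a point where no gradient was sampled. This suggests expanding at $\w_t$ only.

\section{Forward and Backward Expansion at the Current Iterate}
By~(\ref{eq:update}), the normalized gradient is a nonnegative combination of the displacements from the two neighbors of $\w_t$:
\[
  \eta\n_t=(\w_t-\w_{t+1})+\beta(\w_t-\w_{t-1}).
\]
Definition~\ref{def:smooth} bounds the inner product of $\nabla F(\w_t)$ with each displacement by a difference of function values plus a quadratic term. Both differences telescope.

If the sum stopped at $t=T-1$, we would need $F(\w_T)-\beta F(\w_{T-1})\ge(1-\beta)F(\w^*)$, which can fail. In the analysis we therefore let the iterates \emph{coast}: we continue~(\ref{eq:update}) with $\n_t=\0$ for $t\ge T$. The iterates then tend to a point $\w_\infty$, and the boundary term becomes $(1-\beta)F(\w_\infty)$. The constants do not suffer, since each $\n_t$ adds at most $\eta/(1-\beta)$ to the length of the whole infinite path.

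\subsection{Comparison with the Auxiliary Sequence}
The closest idea we know is due to Ghadimi, Feyzmahdavian and Johansson~\cite[Theorem~1]{gfj}. Alongside the auxiliary sequence, they compare $F(\w_{t-1})$ with the tangent plane at $\w_t$, which also leads to the combination $F(\w_t)-\beta F(\w_{t-1})$. They use the lower bound given by convexity, and Mai and Johansson~\cite{mj} compare successive iterates through weak convexity. We use the upper bound given by smoothness, and it replaces the auxiliary sequence. The two approaches end at the same point, since $\w_\infty=\z_T$, but our proof does not need this identity.

\subsection{Comparison with Unrolling}
The analyses in~\cite{lo,def} also work on the actual iterates. They pass from the current gradient to earlier ones by Lipschitz continuity and then rearrange double sums. This gives iteration $t$ a weight proportional to $1-\beta^{T-t}$. The backward expansion removes the passage between gradients, and coasting makes all the weights equal.

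Two standard ingredients are retained. One is a bound on $\sum_t\|\u_t\|^2$, whose finite-horizon form appears in~\cite{lo}. The other is the lower bound on $\nabla F(\w_t)^\top\n_t$, which is used in~\cite{sngm} and, with different constants, in~\cite{cm}.

\section{Convergence Analysis}
We now state the bounds, first under Definition~\ref{def:smooth} and then under Definition~\ref{def:relaxed}.

\subsection{Smooth Objective Function}
\begin{theorem}[{\cite[Theorem~1]{sngm}}]\label{thm:smooth}
If $F$ is $L$-smooth with $L>0$, then for every $\eta>0$, $\beta\in[0,1)$ and $B,T\ge1$, the iterates of SNGM satisfy
\[
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\w_t)\|\le\frac{(1-\beta)\Delta}{\eta T}+\frac L2\kappa\eta+\frac{2\sigma}{\sqrt B}.
\]
\end{theorem}
Appendix~\ref{app:smooth} contains the complete proof. Substitution recovers the large-batch guarantee of~\cite{sngm}.

\begin{corollary}
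In Theorem~\ref{thm:smooth}, take $B=\sqrt{\CM}$, $T=\lceil\CM/B\rceil$ and $\eta=\CM^{-1/4}$. Then
\[
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\w_t)\|\le\frac{(1-\beta)\Delta+L\kappa/2+2\sigma}{\CM^{1/4}},
\]
so $\OM(1/\epsilon^4)$ gradient computations bring the left side below $\epsilon$.
\end{corollary}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs of Theorem~\ref{thm:smooth}.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
 & proof in~\cite{sngm} & this paper\\
\midrule
geometric series & length of a step & length of a step and of the path\\
change of variables & $\z_t$ and its recursion & none\\
point of expansion & $\z_t$ & $\w_t$\\
return to the iterates & bound on $\|\z_t-\w_t\|$, then~(\ref{eq:lip}) & none\\
regularity used & Definition~\ref{def:smooth} and Lipschitz gradient & Definition~\ref{def:smooth}\\
\bottomrule
\end{tabular}
\end{table}

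\begin{remark}
Table~\ref{tab:compare} sets the two proofs side by side. The direct proof also explains the form of $\kappa$. The numerator $1+\beta$ is the total weight of the two neighbors, and $1/(1-\beta)^2$ is the square of the bound on the momentum.
\end{remark}

\subsection{Relaxed Smooth Objective Function}
Each of our expansions runs along one step of the path, so only the curvature on that step matters. This leads to the following deterministic estimate, proved in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:relaxed}
Let $F$ be $(L,\lambda)$-smooth and $2\eta\kappa\lambda\le1$. If~(\ref{eq:update}) is run from $\u_0=\0$ with any vectors $\n_0,\ldots,\n_{T-1}$ of norm at most $1$, then
\[
  \sum_{t=0}^{T-1}\nabla F(\w_t)^\top\n_t\le\frac{(1-\beta)\Delta}{\eta}+\kappa\eta\sum_{t=0}^{T-1}\bigl(L+\lambda\|\nabla F(\w_t)\|\bigr).
\]
\end{lemma}

\begin{theorem}\label{thm:relaxed}
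If $F$ is $(L,\lambda)$-smooth and $2\eta\kappa\lambda\le1$, then the iterates of SNGM satisfy
\[
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\w_t)\|\le\frac{2(1-\beta)\Delta}{\eta T}+2L\kappa\eta+\frac{4\sigma}{\sqrt B}.
\]
\end{theorem}
See Appendix~\ref{app:block} for the proof.

\begin{remark}
Theorem~\ref{thm:relaxed} contains~\cite[Theorem~2]{sngm}, which assumes $8\eta\kappa\lambda\le1$ and has $8L\kappa\eta$ as its middle term.
\end{remark}

\section{Block-wise Update Follows by Rescaling}
To study layer-wise methods such as LARS~\cite{lars}, the authors of~\cite{sngm} split the gradient into $S$ blocks, $\g_t=(\g_t^{(1)},\ldots,\g_t^{(S)})$, and normalize each block separately:
\begin{equation}\label{eq:block}
  \u_{t+1}^{(s)}=\beta\u_t^{(s)}+\frac{\g_t^{(s)}}{\|\g_t^{(s)}\|},\qquad
  \w_{t+1}^{(s)}=\w_t^{(s)}-\eta\u_{t+1}^{(s)}.
\end{equation}
Let $\rho=\rho(S)\in[1/\sqrt S,1]$ be the supremum of $\|\g_t\|/\sum_s\|\g_t^{(s)}\|$ over all nonzero mini-batch gradients that can occur (with $\rho=1$ if there are none). After the momentum is divided by $\sqrt S$, the update~(\ref{eq:block}) is covered by Lemma~\ref{lem:relaxed}. No new expansion is needed.

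\begin{theorem}\label{thm:block}
If $F$ is $(L,\lambda)$-smooth and $2\eta\kappa\lambda\rho S\le1$, then the iterates of~(\ref{eq:block}) satisfy
\[
  \frac1T\sum_{t=0}^{T-1}\EB\|\nabla F(\w_t)\|\le\frac{2\rho(1-\beta)\Delta}{\eta T}+2L\kappa\rho S\eta+\frac{2\sigma(1+\rho\sqrt S)}{\sqrt B}.
\]
\end{theorem}
This is also proved in Appendix~\ref{app:block}. It contains~\cite[Theorem~3]{sngm}, which has $8$ in place of $2$ in the condition on $\eta$ and in the middle term.

\section{Conclusion}
The convergence bound for SNGM follows from two smoothness inequalities at each iterate and one telescoping sum. The auxiliary sequence and the Lipschitz continuity of the gradient are both unnecessary. With the smoothness constant replaced by the curvature along each step, the same sum covers relaxed smooth objectives and block-wise updates.

\appendix

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
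Fix a run, and continue~(\ref{eq:update}) with $\n_t=\0$ for $t\ge T$. Since $\u_t=\sum_{k<t}\beta^{t-1-k}\n_k$ and $\|\n_k\|\le1$,
\begin{equation}\label{eq:u}
  \|\u_t\|\le\frac1{1-\beta},\qquad \sum_{t\ge0}\|\u_t\|\le\frac T{1-\beta}.
\end{equation}
Hence $\w_t$ has a limit $\w_\infty$, and $(1+\beta)\sum_{t\ge0}\|\u_t\|^2\le\kappa T$.

Smoothness at $\w_t$, applied to $\w_{t+1}=\w_t-\eta\u_{t+1}$ and to $\w_{t-1}=\w_t+\eta\u_t$, gives
\begin{align}
  \eta\nabla F(\w_t)^\top\u_{t+1}&\le F(\w_t)-F(\w_{t+1})+\frac{L\eta^2}2\|\u_{t+1}\|^2,\label{eq:forward}\\
  -\eta\nabla F(\w_t)^\top\u_t&\le F(\w_t)-F(\w_{t-1})+\frac{L\eta^2}2\|\u_t\|^2.\label{eq:backward}
\end{align}
Add $\beta$ times~(\ref{eq:backward}) to~(\ref{eq:forward}), use $\u_{t+1}-\beta\u_t=\n_t$, and sum over all $t\ge0$:
\[
  \eta\sum_{t=0}^{T-1}\nabla F(\w_t)^\top\n_t\le(1-\beta)[F(\w_0)-F(\w_\infty)]+\frac{L\eta^2}2\kappa T.
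\]
On the right, $F(\w_0)-F(\w_\infty)\le\Delta$. On the left,
\[
  \nabla F(\w_t)^\top\n_t\ge\|\g_t\|-\|\e_t\|\ge\|\nabla F(\w_t)\|-2\|\e_t\|.
\]
Divide by $\eta T$, take expectations, and use $\EB\|\e_t\|\le\sigma/\sqrt B$. \qed

\section{Proof of Lemma~\ref{lem:relaxed}}\label{app:lemma}
Again put $\n_t=\0$ for $t\ge T$, so that~(\ref{eq:u}) holds. Let $\ell(\w)=L+\lambda\|\nabla F(\w)\|$, and let $M_t$ be the maximum of $\ell$ on the segment $[\w_{t-1},\w_t]$. The path is bounded and $\ell$ is continuous, so $A=\sum_{t\ge0}M_t\|\u_t\|$ is finite.

By Taylor's theorem, (\ref{eq:forward}) holds with $M_{t+1}$ in place of $L$, and~(\ref{eq:backward}) holds with $M_t$ in place of $L$. Summing as before and using $\|\u_t\|\le1/(1-\beta)$, we get
\begin{equation}\label{eq:A}
  \sum_{t=0}^{T-1}\nabla F(\w_t)^\top\n_t\le\frac{(1-\beta)\Delta}\eta+\frac{(1+\beta)\eta}{2(1-\beta)}A.
\end{equation}

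It remains to bound $A$. The segment $[\w_t,\w_{t+1}]$ has length at most $\eta/(1-\beta)$, and $\|\nabla^2F\|\le M_{t+1}$ on it. The mean value inequality for $\nabla F$, together with $\lambda\eta\le1/(2\kappa)\le(1-\beta)^2/2$, gives
\[
  M_{t+1}\le\ell(\w_t)+\frac{\lambda\eta}{1-\beta}M_{t+1}\le\ell(\w_t)+\frac{1-\beta}2M_{t+1}.
\]
Thus $\frac{1+\beta}2M_{t+1}\le\ell(\w_t)\le M_t$. Since $\|\u_{t+1}\|\le\beta\|\u_t\|+\|\n_t\|$, it follows that
\[
  \frac{1+\beta}2M_{t+1}\|\u_{t+1}\|\le\beta M_t\|\u_t\|+\ell(\w_t)\|\n_t\|.
\]
Summing over $t\ge0$ and using $\u_0=\0$ yields $\frac{1-\beta}2A\le\sum_{t=0}^{T-1}\ell(\w_t)$. Inserting this in~(\ref{eq:A}) proves the lemma. \qed

\section{Proof of Theorems~\ref{thm:relaxed} and~\ref{thm:block}}\label{app:block}
Theorem~\ref{thm:relaxed} is the case $S=\rho=1$ of Theorem~\ref{thm:block}, so we prove the latter. The iterates $\w_t$ of~(\ref{eq:block}) are those of~(\ref{eq:update}) with learning rate $\eta'=\sqrt S\eta$ and
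\[
  \n_t=\frac1{\sqrt S}\left(\frac{\g_t^{(1)}}{\|\g_t^{(1)}\|},\ldots,\frac{\g_t^{(S)}}{\|\g_t^{(S)}\|}\right),\qquad\|\n_t\|\le1.
\]
Put $c=\rho\sqrt S\ge1$. The definition of $\rho$ gives $\|\g_t\|\le c\,\g_t^\top\n_t$, and so
\[
  \|\nabla F(\w_t)\|\le\|\g_t\|+\|\e_t\|\le c\,\nabla F(\w_t)^\top\n_t+(1+c)\|\e_t\|.
\]
Because $\eta'\le c\eta'=\rho S\eta$, Lemma~\ref{lem:relaxed} applies with learning rate $\eta'$. Writing $G=\sum_{t=0}^{T-1}\|\nabla F(\w_t)\|$, we obtain
\[
  G\le\frac{\rho(1-\beta)\Delta}\eta+\kappa\rho S\eta\,(LT+\lambda G)+(1+c)\sum_{t=0}^{T-1}\|\e_t\|.
\]
By hypothesis, the coefficient of $G$ on the right is at most $1/2$. Move this term to the left, multiply by $2/T$, take expectations, and use $\EB\|\e_t\|\le\sigma/\sqrt B$. \qed

\end{document}
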